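# A Lower Bound on the Riskiness of Min-Equilibrium Solutions in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Min-equilibrium solution, riskiness index, bipartite spin glass, Kac–Rice formula, circular orthogonal ensemble.

**Abstract**

Zhou's min-equilibrium approach offers a choice among solutions with different values and riskiness indices. We show how limited this choice is when the objective is a pure bipartite spherical spin glass with $n$ controllable and $m$ uncontrollable variables, where $1\ll n\ll m$ and the degree $d$ in the uncontrollable variables is at least three. When $n^2/m$ has a finite limit, we find the exponential growth rate of the mean number of solutions in each range of riskiness. If the limit is positive, then with high probability every solution has riskiness at least an explicit positive multiple of $m$. The mean number of solutions with riskiness at most $m/2$ changes from exponentially large to exponentially small at $n^2/m=2\log_2(d-1)$. The proof couples the reduced Hessian to the circular orthogonal ensemble.

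## 1 Introduction

In statistical physics, random polynomials on spheres are the basic models of energies with many unstable equilibria [3]. They are therefore a natural test for a method that puts such equilibria to use. Zhou [17] proposed one for the following problem:

(1.1) Make $J(x,y)$ small, when $x$ is controlled and $y$ is exposed to small disturbances.

Following [17, Definition 3.1], a critical point $(x^*,y^*)$ of $J$ is a *min-equilibrium solution*, or simply a *solution*, if $x^*$ locally minimizes $J(x,q(x))$, where $q$ is continuous, $q(x^*)=y^*$ and $J_y(x,q(x))=0$. When $J_{yy}$ is invertible, the *local riskiness index* (LRI) is the number of its positive eigenvalues. Minimax solutions have LRI $=0$. For each $k$, [17] gives a variational characterization and an algorithm aimed at solutions with LRI $=k$. Two questions remain.

(a) For a typical objective, how small can the riskiness of a solution be?

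(b) How does the answer depend on the number of controllable variables?

All these notions are local, so they make sense on a product of spheres. Fix integers $p\ge1$ and $d\ge3$, and let

$$J(x,y)=\sum g_{i_1\dots i_p\,j_1\dots j_d}\,x_{i_1}\cdots x_{i_p}y_{j_1}\cdots y_{j_d},\qquad (x,y)\in S^n\times S^m, \tag{1.2}$$

with independent standard normal coefficients. Throughout the paper,

$$m\to\infty,\qquad n=n(m)\to\infty,\qquad n/m\to0. \tag{1.3}$$

Put $\beta=1-2/d$. For $\theta\in[0,\pi]$ define $\psi=\psi(\theta)\in[0,\pi]$ by $\cot\psi=\beta\cot\theta$, and set

$$\gamma(\theta)=\frac{\theta-\sin\theta\cos\theta}{\pi},\qquad 
\Sigma_\alpha(\theta)=\frac12\log(d-1)-\beta\cos^2\theta+\frac\alpha2\log\sin\frac{\psi}{2}. \tag{1.4}$$

The last term is omitted when $\alpha=0$. We prove that if $n^2/m\to\alpha<\infty$, then $\Sigma_\alpha(\theta)$ is the growth rate of the mean number of solutions with LRI near $\gamma(\theta)m$.

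For $\alpha>0$ this rate tends to $-\infty$ as $\theta\to0$, which gives a lower bound, linear in $m$, on the riskiness of all solutions. If $n^2/m\to\infty$, then with high probability every solution has LRI $=(1-o(1))m$. Thus the characterization in [17] cannot be improved to an existence theorem at each riskiness level, even for typical objectives. Where $\Sigma_\alpha>0$ our result concerns only the mean; we do not prove that solutions exist there with high probability.

Counting critical points through random determinants is the method of Fyodorov [11] and Auffinger, Ben Arous and Černý [3]. The first two terms of $\Sigma_\alpha$ are the rate found in [3] for one sphere. Critical points and local minima of bipartite models, with $n$ proportional to $m$, are counted in [4, 14], and a two-player model is studied in [6]. It is also known that local minimax points need not exist [13]. As far as we know, the condition of minimality along a branch of saddles has not been counted before.

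That condition involves an $n\times n$ block of the resolvent of a Gaussian matrix at a real point inside its spectrum. For fixed $n$, Cauchy laws for such blocks are known from chaotic scattering [8, 12] and, for $n=1$, from [1]. We need growing $n$ and events of probability $e^{-cn^2}$. We obtain both by a variant of the tridiagonal and band reductions of [16, 7]. The new step is to eliminate only half of the $n$ coordinates at a time, because a bounded number of such eliminations can imitate any unitary transformation.

Section 2 reduces the count to random matrices, and Section 3 constructs the coupling. The riskiness analysis is carried out in Section 4. Section 5 supplies an estimate needed near the minimax solutions.

## 2 Min-Equilibrium Solutions of a Random Objective

A *Gaussian matrix* will have independent $N(0,1/m)$ entries. A *GOE matrix* is symmetric, with independent $N(0,1/m)$ entries above the diagonal and $N(0,2/m)$ entries on it. We keep these variances whatever the size of the matrix. The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. An estimate written with $\|\cdot\|$ holds for both. Constants $c,C>0$ do not depend on $n,m$, and estimates are for large $m$.

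We use the following standard facts [2, 9].

* If $F$ is a $\lambda$-Lipschitz function, in $\|\cdot\|_2$, of independent matrices of these kinds, then
$$\mathbb E e^{F-\mathbb EF}\le e^{\lambda^2/m},\qquad \mathbb P(F-\mathbb EF>s)\le e^{-ms^2/(4\lambda^2)}. \tag{2.1}$$
* On symmetric matrices of size $N$, the function $\operatorname{tr}f$ is $\sqrt N\operatorname{Lip}(f)$-Lipschitz.
* Gaussian and GOE matrices with both dimensions at most $N$ have mean operator norm $O(\sqrt{N/m})$. If $G$ is Gaussian with $m-O(n)$ rows and at most $n$ columns, then $\mathbb E\|(G^TG)^{1/2}-I\|_\infty=O(\sqrt{n/m})$.
* The spectral distribution of a GOE matrix of size $m-o(m)$ converges to the semicircle law $\sigma$ on $[-2,2]$, and the mean of its largest eigenvalue tends to $2$.
* The function $\Omega(t)=\int\log|s-t|\,d\sigma(s)$ satisfies $\Omega(t)\le t^2/4-1/2$, with equality on $[-2,2]$.

Expand (1.2) to second order at a pair of poles; by rotation invariance this describes every point. The value $J$ is standard normal. The gradient has covariance $pI_n\oplus dI_m$ and is independent of $(J,\nabla^2J)$. Given $J=t\sqrt{m(d-1)/d}$, we have

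$$J_{xx}=\sqrt{p(p-1)m}\,A-pJI,\qquad J_{yx}=\sqrt{pdm}\,B,\qquad J_{yy}=\sqrt{d(d-1)m}\,(M-t).$$

Here $A,M$ are GOE of sizes $n,m$, the matrix $B$ is $m\times n$ Gaussian, and the three are independent. Put

$$a=\frac{d-1}{d}\,t,\qquad \kappa=\sqrt{\frac{(p-1)(d-1)}{pd}},$$

$$K=B^T(t-M)^{-1}B+\kappa A,\qquad H=\begin{pmatrix}\kappa A-a&B^T\\B&M-t\end{pmatrix}.$$

Then $\det H=\det(M-t)\det(K-a)$, and the reduced Hessian is

$$J_{xx}-J_{xy}J_{yy}^{-1}J_{yx}=p\sqrt{md/(d-1)}\,(K-a). \tag{2.2}$$

Let $k(t)$ be the number of eigenvalues of $M$ above $t$. Let $N(\gamma_1,\gamma_2)$ be the number of solutions with $\gamma_1m\le\mathrm{LRI}\le\gamma_2m$.

**LEMMA 2.1.** *We have*

$$\mathbb EN(\gamma_1,\gamma_2)=e^{o(m)}\big(e(d-1)\big)^{m/2}\int_{\mathbb R}e^{-m(d-1)t^2/(2d)}E_m(t)\,dt, \tag{2.3}$$

*where $E_m(t)=\mathbb E\big[\,|\det H|\,;\ K\succ aI,\ \gamma_1m\le k(t)\le\gamma_2m\big]$.*

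*Proof.* We apply the Kac–Rice theorem [5, Chapter 6] to the nondegenerate Gaussian field $\nabla J$. It says that $J$ is almost surely Morse. It also says that the mean number of critical points satisfying a Borel condition on $(J,\nabla^2J)$ is the integral over $S^n\times S^m$ of the density of $\nabla J$ at zero times
$$\mathbb E[\,|\det\nabla^2J|\,;\text{ the condition}\mid\nabla J=0].$$

In particular, almost surely no critical point has $\det J_{yy}=0$. Near each critical point, $q$ is therefore the smooth implicit function, and the point is a solution exactly when (2.2) is positive definite. This gives (2.3) with the prefactor

$$|S^n||S^m|(2\pi p)^{-n/2}(2\pi d)^{-m/2}\big(d(d-1)m\big)^{m/2}\Big(\frac{p^2md}{d-1}\Big)^{n/2}\sqrt{\frac{m(d-1)}{2\pi d}}.$$

By Stirling's formula it equals $(e(d-1))^{m/2}e^{O(n\log(m/n)+\log m)}$. ∎

**LEMMA 2.2.** *Let $t_m\to t$, and form $H$ with $t_m$. For fixed $s\ge1$ and $\varepsilon>0$,*

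$$\limsup\frac1{sm}\log\mathbb E|\det H|^s\le\Omega(t),\qquad 
\mathbb P\Big(\Big|\frac{k(t_m)}m-\sigma(t,\infty)\Big|>\varepsilon\Big)\le e^{-cm^2}.$$

*Moreover, at every real $t$ one has $\mathbb E|\det H|\le(C(1+|t|))^{2m}$.*

*Proof.* Let $f(\lambda)=\frac12\log(\lambda^2+\eta^2)$, so that $|\det H|\le e^{\operatorname{tr}f(H)}$. By (2.1),
$$\log\mathbb E|\det H|^s\le s\,\mathbb E\operatorname{tr}f(H)+Cs^2/\eta^2.$$
Since $\mathbb E\|H-0\oplus(M-t_m)\|_2=O(\sqrt n)$, we have $m^{-1}\mathbb E\operatorname{tr}f(H)\to\int f(\lambda-t)\,d\sigma(\lambda)$. Letting $\eta\to0$ proves the first estimate.

For the second, apply (2.1) to Lipschitz upper and lower approximations of the indicator of $(t,\infty)$. The third follows from $|\det H|\le\|H\|_\infty^{m+n}$ and (2.1). ∎

## 3 A Coupling for the Reduced Hessian

### 3.1 Partial elimination

For $n$-dimensional subspaces of $\mathbb R^n\times\mathbb R^n$, put $\operatorname{dis}(\Lambda,\Lambda')=\|\Pi_\Lambda-\Pi_{\Lambda'}\|$, where $\Pi$ denotes orthogonal projection. Write $\Lambda(K)=\{(Kf,f):f\in\mathbb R^n\}$.

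**LEMMA 3.1.** *For every invertible linear map $h$,*

$$\operatorname{dis}(\Lambda,h\Lambda)\le2\|h-I\|,\qquad 
\operatorname{dis}(h\Lambda,h\Lambda')\le2\|h\|_\infty\|h^{-1}\|_\infty\operatorname{dis}(\Lambda,\Lambda').$$

*Proof.* As the dimensions agree, $(I-\Pi_{\Lambda'})\Pi_\Lambda$ and $\Pi_{\Lambda'}(I-\Pi_\Lambda)$ have the same singular values. Hence $\operatorname{dis}(\Lambda,\Lambda')\le2\|(I-\Pi_{\Lambda'})\Pi_\Lambda\|$. Now use

$$(I-\Pi_{h\Lambda})\Pi_\Lambda=(I-\Pi_{h\Lambda})(I-h)\Pi_\Lambda,$$
$$(I-\Pi_{h\Lambda'})\Pi_{h\Lambda}=(I-\Pi_{h\Lambda'})\,h\,(\Pi_\Lambda-\Pi_{\Lambda'})\,h^{-1}\Pi_{h\Lambda}.\qquad∎$$

Let $r=\lfloor n/2\rfloor$. Split vectors of $\mathbb R^n$ as $u=(u_1,u_2)$ with $u_1\in\mathbb R^r$, and let $P$ project onto the first part. Define

$$T(u,f)=\big((tu_1-f_1,\,u_2),\ (u_1,\,f_2)\big).$$

A matrix $O\in O(n)$ acts on pairs by $(u,f)\mapsto(Ou,Of)$. A *word of length $L$* is a product
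$$W=O_LTO_{L-1}\cdots TO_0,\qquad O_j\in O(n).$$

**LEMMA 3.2.** *Fix $L$ and a bound for $|t|$. For each word $W$ of length $L$, one can construct a compression $M_*$ of $M$ and random variables $\Xi_2,\Xi_\infty\ge0$ with the following properties.*

*(a) $M_*$ is GOE of size $m-Lr$ and is independent of $(\Xi_2,\Xi_\infty)$. Their joint law does not depend on the $O_j$.*

*(b) If $K_*$ is the leading $n\times n$ block of $(t-M_*)^{-1}$, then in either norm*
$$\operatorname{dis}(\Lambda(K_*),W\Lambda(K))\le C\,\Xi.$$

*(c) $\mathbb E\Xi_\infty\le C\sqrt{n/m}$, and $\mathbb P(\Xi_2>\eta\sqrt n)\le e^{-c(\eta)nm}$ for each $\eta>0$.*

*(d) Given $M_*$, we have $|\det(t-M)|\ge m^{-Ln}|\det(t-M_*)|$ with probability at least $1-Lnm^{-3/2}$.*

*Proof.* Take the polar decomposition $B=Q_0R_0$, and write $M$ in an orthonormal basis that depends only on $B$ and starts with the columns of $Q_0$. In this basis $M$ is GOE and independent of $(A,B)$. If $K_0$ is the leading block of its resolvent, then $K=R_0K_0R_0+\kappa A$.

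The map $(u,f)\mapsto(u-\kappa Af,R_0f)$ applied to $\Lambda(K)$ gives the same subspace as $(u,f)\mapsto(R_0u,f)$ applied to $\Lambda(K_0)$. By Lemma 3.1,
$$\operatorname{dis}(\Lambda(K),\Lambda(K_0))\le C(\|A\|+\|R_0-I\|).$$

We now read $W$ from right to left. Let $M'$ be the current GOE matrix and $K'$ the leading block of its resolvent. For a letter $O$, conjugate $M'$ by $O\oplus I$. This preserves its law and replaces $\Lambda(K')$ by $O\Lambda(K')$.

For a letter $T$, split the first $r$ columns of $M'$ into blocks $A',C',G$, consisting of the first $r$ rows, the next $n-r$ rows, and the rest. Let $G=QR$ be the polar decomposition. Delete the first $r$ rows and columns of $M'$. Write the remaining matrix $M''$ in an orthonormal basis that depends only on $G$ and starts with the columns of $Q$, followed by $e_{r+1},\dots,e_n$. Then $M''$ is GOE and independent of $(A',C',G)$. Denote the leading block of its resolvent by $K''$.

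Solve $(t-M')\xi=(f,0)$, and let $u=K'f$ be the first $n$ coordinates of $\xi$. The undeleted rows say that $u''=K''f''$, where

$$f''=(Ru_1,\ f_2+C'u_1),\qquad u''=(Q^T\xi_3,\ u_2),$$

and $\xi_3$ consists of the coordinates of $\xi$ after the $n$-th. The deleted rows say

$$Ru_1''=tu_1-(f_1+A'u_1+C'^Tu_2).$$

Put $Y=\begin{pmatrix}A'&C'^T\\C'&0\end{pmatrix}$ and $\hat R=R\oplus I$, and define
$$h_1(u,f)=(u,f+Yu),\qquad h_2(u,f)=(\hat Ru,f),\qquad h_3(u,f)=(u,\hat Rf).$$
These maps are almost surely invertible, and the equations above give $h_2\Lambda(K'')=h_3Th_1\Lambda(K')$. Thus

$$\operatorname{dis}(\Lambda(K''),T\Lambda(K'))\le C(\|Y\|+\|R-I\|).$$

Let $M_*$ be the final matrix, and set
$$\Xi=\|A\|+\|R_0-I\|+\sum(\|Y\|+\|R-I\|),$$
with one summand for each letter $T$. Then (a) holds by construction, and (b) follows from Lemma 3.1.

Each term of $\Xi_\infty$ has mean $O(\sqrt{n/m})$, so each term of $\Xi_2$ has mean $o(\sqrt n)$. The latter terms are $O(1)$-Lipschitz functions of Gaussian and GOE matrices; indeed, $\|R-I\|_2$ is the distance from $G$ to the set of isometries. Hence (2.1) gives (c).

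Finally, $\det(t-M')=\det(t-M'')\det(Z-A')$, where $Z$ depends only on $M'',C',R$. The matrix $A'$ is independent of $(Z,M_*)$. Each ratio of consecutive leading minors of $Z-A'$ is an $N(0,2/m)$ variable plus a quantity independent of it. Its modulus is below $m^{-2}$ with conditional probability at most $m^{-3/2}$. There are $Lr\le Ln/2$ such ratios in all, which proves (d). ∎

### 3.2 Words inside the spectrum

Let $t=2\cos\theta$ with $0<\theta<\pi$. Identify $(u,f)$ with $z=u-e^{-i\theta}f\in\mathbb C^n$. Since
$$(tu_1-f_1)-e^{-i\theta}u_1=e^{i\theta}(u_1-e^{-i\theta}f_1),$$
the map $T$ becomes $e^{i\theta P}$. So every word is unitary.

**LEMMA 3.3.** *Let $\theta_0=\min(\theta,\pi-\theta)$, let $\ell\ge\pi/\theta_0$ be an integer, and let $L=4\ell$. Every $g\in U(n)$ with $\det g=e^{iLr\theta}$ is a word of length $L$.*

*Proof.* The real and imaginary parts of a symmetric unitary matrix commute. So for any unitary $g$ we can write $gg^T=OD^2O^T$, with $O$ real orthogonal and $D$ diagonal unitary. Then $D^{-1}O^Tg$ is both unitary and complex orthogonal, hence real. Thus

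$$g=ODO',\qquad O,O'\in O(n). \tag{3.1}$$

After changing one sign in $D$, we may assume $\det D=\det g$. It therefore suffices to produce the diagonal matrices of the stated determinant.

In dimension two, let $D_\theta=\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2})$, and let $O_\varphi$ be the rotation by $\varphi$. The matrix $g=D_\theta O_\varphi D_\theta$ has determinant one, and
$$\operatorname{tr}gg^T=2\cos^2\varphi\cos2\theta+2\sin^2\varphi.$$
This trace takes every value $2\cos2\tau$ with $|\tau|\le\theta_0$. By (3.1), $e^{i\theta}\operatorname{diag}(e^{i\tau},e^{-i\tau})$ is a word of length two for these $\tau$.

In dimension $n$ we can do this simultaneously on any $r$ disjoint pairs of coordinates, with a separate $\tau$ for each pair. After $\ell$ repetitions the angles $\tau$ are arbitrary. Use first the pairs $(1,2),(3,4),\dots$, and then $(2,3),(4,5),\dots$, adding $(n,1)$ when $n$ is even. All consecutive pairs occur, so the factors $e^{\pm i\tau}$ yield every diagonal unitary matrix of determinant one. The factors $e^{i\theta}$ form a fixed diagonal matrix of determinant $e^{iLr\theta}$. ∎

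Write $K=\cos\theta+\sin\theta\cot\Psi$, where $\Psi$ is symmetric with spectrum in $(0,\pi)$. Define

$$U=e^{2i\Psi}=(K-e^{-i\theta})(K-e^{i\theta})^{-1}.$$

Since $a=(1+\beta)\cos\theta=\cos\theta+\sin\theta\cot\psi$, we have

$$K\succ aI\iff\operatorname{spec}U\subset\{e^{i\varphi}:0<\varphi<2\psi\}. \tag{3.2}$$

Recall that the *circular orthogonal ensemble* (COE) is the law of $gg^T$ for Haar distributed $g\in U(n)$.

**THEOREM 3.1.** *Let $\mathcal I\subset(-2,2)$ be compact. There is $L$ such that, for each $t\in\mathcal I$, one can construct a COE matrix $V$ and a GOE compression $M_*$ of $M$ of size $m-Lr$, independent of each other, with the following properties uniformly in $t$.*

*(a) $\mathbb P(\|U-V\|_2>\eta\sqrt n)\le e^{-c(\eta)nm}$ for each $\eta>0$.*

*(b) Given $(V,M_*)$, with probability at least $1/2$ we have both*
$$\|U-V\|_\infty\le C\big(\sqrt{n/m}+1/n\big)\quad\text{and}\quad|\det(t-M)|\ge m^{-Ln}|\det(t-M_*)|.$$

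*Proof.* Choose $L$ so that Lemma 3.3 applies throughout $\mathcal I$. Let $g\in U(n)$ be Haar distributed and independent of $(A,B,M)$. Choose a unit scalar $\zeta$ with $|\zeta-1|\le\pi/n$ and $\det(\zeta g)=e^{iLr\theta}$. Express $\zeta g$ as a word. This can be done measurably, since a continuous map on a compact metric space has a Borel section over its image.

Apply Lemma 3.2 to this word. By part (a) of that lemma, $g$, $M_*$ and $(\Xi_2,\Xi_\infty)$ are independent.

In the complex coordinates, $\Lambda(K)=e^{i\Psi}\mathbb R^n$. For unitary $h$, the orthogonal projection onto $h\mathbb R^n$ is $z\mapsto(z+hh^T\bar z)/2$. Form $U_*=e^{2i\Psi_*}$ from $K_*$. Lemmas 3.1 and 3.2(b) then give
$$\|U_*-\zeta^2gUg^T\|\le C\,\Xi.$$
Put $V=(g^{-1}e^{i\Psi_*})(g^{-1}e^{i\Psi_*})^T$. Given $M_*$, this matrix is COE, so it is independent of $M_*$. Also
$$\|U-V\|\le C\,\Xi+2\pi\|I\|/n.$$
Lemma 3.2(c) now gives (a). For (b), condition on $(g,M_*)$, which determines $V$. Then apply Markov's inequality to $\Xi_\infty$ and use Lemma 3.2(d). ∎

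## 4 Riskiness Analysis of Min-Equilibrium Solutions

### 4.1 The probability of a positive reduced Hessian

With respect to normalized arc length, the COE eigenvalues have density
$$Z_n^{-1}\prod_{j<k}|z_j-z_k|,\qquad Z_n=\frac{\Gamma(1+n/2)}{\Gamma(3/2)^n}=e^{O(n\log n)},$$
see [10]. A closed arc $\mathcal A$ of length $2\chi<2\pi$ has logarithmic capacity $\sin(\chi/2)$. By the Fekete–Szegő theorem [15], the maximum of the product over $N$ points of $\mathcal A$ is $\sin(\chi/2)^{N^2/2+o(N^2)}$.

**LEMMA 4.1.** *For such an arc and $0<\varepsilon<1$,*

$$\liminf n^{-2}\log\mathbb P(\operatorname{spec}V\subset\mathcal A)\ge\tfrac12\log\sin\tfrac\chi2,$$

$$\limsup n^{-2}\log\mathbb P(V\text{ has at most }\varepsilon n\text{ eigenvalues outside }\mathcal A)\le\tfrac{(1-\varepsilon)^2}2\log\sin\tfrac\chi2+\varepsilon\log2.$$

*Proof.* The equilibrium measure $\nu$ of $\mathcal A$ has a density with only inverse square root singularities, so its entropy is finite. It satisfies $\iint\log|z-w|\,d\nu\,d\nu=\log\sin(\chi/2)$. Jensen's inequality with respect to $\nu^{\otimes n}$ gives the first bound.

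For the second, bound the density pointwise. Apply the Fekete–Szegő estimate to $\lceil(1-\varepsilon)n\rceil$ eigenvalues in $\mathcal A$. There are at most $\varepsilon n^2$ other factors, and each is at most $2$. ∎

Define $\rho(t)=\frac12\log\sin(\psi(\theta)/2)$ for $t=2\cos\theta\in(-2,2)$. Put $\rho=0$ for $t\le-2$ and $\rho=-\infty$ for $t\ge2$.

**THEOREM 4.1.** *If $t_m\to t$ and $K,a$ are formed with $t_m$, then*
$$\limsup n^{-2}\log\mathbb P(K\succ aI)\le\rho(t).$$
*For $|t|<2$ the limit exists and equals $\rho(t)$.*

*Proof.* The case $t\le-2$ is trivial, and the case $t\ge2$ is proved in Section 5. Let $|t|<2$.

Enlarge the limiting arc in (3.2) by a small $\varepsilon$ at both ends. Suppose $K\succ aI$ and $\|U-V\|_2\le\eta\sqrt n$. By the Hoffman–Wielandt inequality, the eigenvalues of $U$ and $V$ can be matched with total squared distance at most $\eta^2n$. If $\eta$ is small enough, at most $\varepsilon n$ eigenvalues of $V$ lie outside the enlarged arc. Since $nm/n^2\to\infty$, Theorem 3.1(a) and Lemma 4.1 give the upper bound as $\varepsilon\to0$.

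For the lower bound, shrink the arc by $\varepsilon$ at both ends, and use Theorem 3.1(b) and Lemma 4.1. ∎

### 4.2 The number of solutions

**THEOREM 4.2.** *Assume (1.2), (1.3) and $n^2/m\to\alpha$. Let $0\le\gamma_1<\gamma_2\le1$. If $\alpha<\infty$, then*

$$\lim\frac1m\log\mathbb EN(\gamma_1,\gamma_2)=\max\{\Sigma_\alpha(\theta):\gamma_1\le\gamma(\theta)\le\gamma_2\}.$$

*If $\alpha=\infty$ and $\gamma_2<1$, the limit is $-\infty$.*

*Proof.* Note that $\sigma(2\cos\theta,\infty)=\gamma(\theta)$.

*Upper bound.* By the last estimate of Lemma 2.2, the part $|t|>R$ of (2.3) has an exponential rate tending to $-\infty$ as $R\to\infty$. On $[-R,R]$ it suffices, by compactness, to bound the integrand along sequences $t_m\to t$.

If $\sigma(t,\infty)\notin[\gamma_1,\gamma_2]$, Lemma 2.2 and the Cauchy–Schwarz inequality give $E_m(t_m)\le e^{-cm^2}$. Otherwise use

$$E_m(t_m)\le(\mathbb E|\det H|^s)^{1/s}\,\mathbb P(K\succ aI)^{1-1/s}.$$

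Apply Lemma 2.2 and Theorem 4.1, and let $s\to\infty$. The rate of the integrand, including the prefactor, is at most

$$\tfrac12\log(d-1)-\tfrac14\beta t^2+\alpha\rho(t),$$

where the last term is omitted if $\alpha=0$. For finite $\alpha$ this equals $\Sigma_\alpha(\theta)$ at $t=2\cos\theta$, and for $|t|>2$ it is at most its value at the nearer of $\pm2$. If $\alpha=\infty$ and $\gamma_2<1$, then $t>-2$, so $\rho(t)<0$ and the rate is $-\infty$.

*Lower bound.* Let $\alpha<\infty$. Take a closed interval $\mathcal I\subset(-2,2)$ of positive length on which $\gamma_1<\sigma(t,\infty)<\gamma_2$. Take a closed arc $\mathcal A$ contained in the open arcs (3.2) for all $t\in\mathcal I$, and apply Theorem 3.1.

Let $\mathcal G$ be the event that, for all $t\in\mathcal I$, the number of eigenvalues of $M_*$ above $t$ lies in $[\gamma_1m,\gamma_2m-Lr]$. Its probability tends to one. By interlacing, it implies $\gamma_1m\le k(t)\le\gamma_2m$.

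If $\operatorname{spec}V\subset\mathcal A$ and the inequalities in Theorem 3.1(b) hold, then $K-a\succeq cI$. By the independence of $V$ and $M_*$,

$$E_m(t)\ge\tfrac12c^nm^{-Ln}\,\mathbb P(\operatorname{spec}V\subset\mathcal A)\,\mathbb E[\,|\det(t-M_*)|\,;\mathcal G],\qquad t\in\mathcal I. \tag{4.1}$$

Here $c^nm^{-Ln}=e^{-o(m)}$, because $n=O(\sqrt m)$. The law of $M_*$ does not depend on $t$, so a single matrix may be used in the last expectation for all $t$. By Jensen's inequality,

$$\frac1{|\mathcal I|}\int_{\mathcal I}|\det(t-M_*)|\,dt\ge e^{\operatorname{tr}F(M_*)},\qquad F(s)=\frac1{|\mathcal I|}\int_{\mathcal I}\log|t-s|\,dt.$$

The function $F$ is continuous and bounded below. Hence, with probability tending to one,
$$m^{-1}\operatorname{tr}F(M_*)\ge\int F\,d\sigma-o(1)=\frac1{|\mathcal I|}\int_{\mathcal I}\Omega(t)\,dt-o(1).$$

Insert (4.1) into (2.3) and apply Lemma 4.1. Then shrink $\mathcal I$ to a point $2\cos\theta$ and let $\mathcal A$ exhaust the corresponding arc. This gives the lower bound $\Sigma_\alpha(\theta)$ whenever $\gamma_1<\gamma(\theta)<\gamma_2$. Continuity completes the proof. ∎

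### 4.3 The lower bound on riskiness

Solutions exist almost surely, since a global minimizer of $J$ is one, with LRI $=m$. For $0<\alpha<\infty$ we have $\Sigma_\alpha(0)=-\infty$ and
$$\Sigma_\alpha(\pi)=\tfrac12\log(d-1)-\beta>0,$$
by the inequality $\log s>2(s-1)/(s+1)$ for $s>1$. Let $\theta_\alpha\in(0,\pi)$ be the smallest zero of $\Sigma_\alpha$, and put $\theta_\infty=\pi$.

**THEOREM 4.3.** *Assume (1.2), (1.3) and $n^2/m\to\alpha\in[0,\infty]$.*

*(a) If $\alpha>0$ and $0<\gamma_0<\gamma(\theta_\alpha)$, then with probability at least $1-e^{-cm}$ every min-equilibrium solution has $\mathrm{LRI}>\gamma_0m$.*

*(b) For $0<\theta\le\pi/2$, put*
$$\alpha^*(\theta)=\frac{\log(d-1)-2\beta\cos^2\theta}{-\log\sin(\psi(\theta)/2)}.$$
*The mean number of solutions with $\mathrm{LRI}\le\gamma(\theta)m$ grows exponentially if $\alpha<\alpha^*(\theta)$, and decays at least exponentially if $\alpha>\alpha^*(\theta)$. For $\mathrm{LRI}\le m/2$ the threshold is $2\log_2(d-1)$.*

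*Proof.* Part (a) follows from Theorem 4.2 and Markov's inequality. For finite $\alpha$, the function $\Sigma_\alpha$ is increasing on $(0,\pi/2]$, so the maximum in Theorem 4.2 is $\Sigma_\alpha(\theta)$. It has the sign of $\alpha^*(\theta)-\alpha$. The case $\alpha=\infty$ is immediate from the same theorem. At $\theta=\pi/2$ we have $\gamma=1/2$ and $\psi=\pi/2$. ∎

Levels above $\gamma(\theta_\alpha)m$ can also be excluded. For $d=3$ and $\alpha=8/5$, the rate $\Sigma_\alpha$ is positive at $\pi/2$ and at $\pi$, but is about $-0.021$ where $\cos\theta=-0.9$. So a range of riskiness that is empty with high probability separates two ranges with exponentially large mean counts.

## 5 The Estimate Near Minimax Solutions

It remains to prove Theorem 4.1 for $t\ge2$, the case that governs solutions with LRI $=o(m)$. We must show that $n^{-2}\log\mathbb P(K\succ aI)\to-\infty$. Since $d\ge3$, the limit of $a$ is at least $4/3$.

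*The case $t>2$.* Fix $\delta>0$ with $2+2\delta<t$, and put
$$F(s)=\frac1{2+2\delta-\min(s,2+\delta)}.$$
Then $F$ is Lipschitz, $0<F\le1/\delta$, and $\int F\,d\sigma\le\int(2-s)^{-1}d\sigma(s)=1$.

The average of the $j=\lceil n/10\rceil$ largest eigenvalues of $M$ is $j^{-1/2}$-Lipschitz and has mean at most $2+o(1)$. By (2.1), outside an event of probability $e^{-cnm}$, at most $n/10$ eigenvalues exceed $2+\delta$ and $\operatorname{tr}F(M)\le1.05m$. Fix such an $M$.

The vectors $f$ for which $Bf$ is orthogonal to the eigenvectors of these exceptional eigenvalues form a subspace of dimension at least $0.9n$. On it,
$$f^TKf\le f^T\big(B^TF(M)B+\kappa A\big)f.$$
If $K\succ aI$, taking traces on this subspace gives

$$\|F(M)^{1/2}B\|_2^2+\sqrt n\,\|A\|_2\ge1.2\,n.$$

The norm $\|F(M)^{1/2}B\|_2$ is $\delta^{-1/2}$-Lipschitz in $B$ and has second moment at most $1.05n$. Also $\mathbb E\|A\|_2=o(\sqrt n)$. By (2.1) the last inequality has probability at most $e^{-cnm}$, which suffices.

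*The case $t=2$.* Use the coordinates $(w,f)$ with $w=u-f$, and let $\operatorname{gr}X=\{(w,Xw)\}$. At $t=2$ the map $T$ becomes $(w,f)\mapsto(w,f+Pw)$.

Fix $L$. Let $O\in O(n)$ be Haar distributed and independent of $(A,B,M)$, and put $\tilde P=O^TPO$. Apply Lemma 3.2 at $t_m$ to the word $O^TT^LO$. By part (a) of that lemma, $\Lambda_*=\Lambda(K_*)$ is independent of $\tilde P$.

If $K\succ aI$, then $K\succ\frac54I$, and $\Lambda(K)=\operatorname{gr}X$ with $X=(K-I)^{-1}$ and $0\prec X\prec4I$. Replacing $t_m$ by $2$ changes the word by $o(\sqrt n)$ in $\|\cdot\|_2$. Hence, for any fixed $\eta>0$ and outside an event of probability $e^{-cnm}$, the condition $K\succ aI$ implies

$$\operatorname{dis}_2\big(\Lambda_*,\operatorname{gr}(X+L\tilde P)\big)\le\eta\sqrt n\quad\text{for some }0\preceq X\preceq4I. \tag{5.1}$$

For matrices $Z,Z'$ of operator norm at most $L+4$, the identity
$$Z-Z'=(-Z'\ \ I)\,(\Pi_{\operatorname{gr}Z}-\Pi_{\operatorname{gr}Z'})\binom IZ$$
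gives $\|Z-Z'\|_2\le C_L\operatorname{dis}_2(\operatorname{gr}Z,\operatorname{gr}Z')$. Take $\eta=1/(2C_L)$. For fixed $\Lambda_*$, any two projections $\tilde P,P'$ satisfying (5.1) then obey
$$L\|\tilde P-P'\|_2\le4\sqrt n+\sqrt n.$$

To bound the probability of this event for fixed $P'$, realize the range of $\tilde P$ as the column space of an $n\times r$ matrix $G$ with independent standard normal entries. This space is independent of $G^TG$, and $\mathbb P(\|G\|_\infty\le3\sqrt n)\ge1/2$. Since $(I-P')G=(\tilde P-P')G$,

$$\mathbb P\big(\|\tilde P-P'\|_2\le5\sqrt n/L\big)\le2\,\mathbb P\big(\|(I-P')G\|_2\le15n/L\big)\le2\,(C/L)^{r(n-r)}.$$

The last step is the volume bound for a standard Gaussian vector in dimension $r(n-r)\ge n^2/5$, and here $C$ is absolute. Therefore
$$\limsup n^{-2}\log\mathbb P(K\succ aI)\le\tfrac14\log(C/L).$$
Letting $L\to\infty$ completes the proof of Theorem 4.1. ∎
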